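# The Price of Consensus: Information Aggregation under Stationary Rules with a Unique Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a fixed, strongly connected network of size $n$ have normal signals and hear each other's opinions with independent, persistent normal errors of small variance $\varpi$. I allow all stationary updating rules, including nonlinear rules and rules with memory, that satisfy a piecewise Lipschitz condition and produce a unique steady state. If the rules are translation invariant, excess loss $\Delta$ and disagreement $D$ satisfy $\Delta(D+\varpi)\ge c\varpi$, and Friedkin–Johnsen rules attain this frontier up to constants. Without translation invariance the bound is $\Delta(D+\varpi)^{1-1/n}\ge c\varpi$, and a digital code attains it up to logarithms. The least excess loss therefore has exponent $1/2$ in the first class and $n/(2n-1)$ in the second. If the rules are translation invariant and nobody gains by moving her decision toward her signal or her average report, excess loss has exact order $\varpi^{1/3}$ and disagreement has exact order $\varpi^{2/3}$.

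## 1 Introduction

People who talk to each other for years still disagree about matters of fact, such as the danger posed by a disease. Banerjee and Compte (2023), henceforth BC, offer an explanation. Opinions are always slightly misheard. When people simply average what they hear, as in the DeGroot (DG) rule, these errors circulate and accumulate without bound. The Friedkin–Johnsen (FJ) rule stops the accumulation by having each agent return in every period to her own initial signal, or *seed*. Disagreement is the cost of this protection.

BC also find that the cost is large. When errors have variance $\varpi$ and agents choose among FJ rules, the equilibrium loss exceeds the efficient loss by an amount of order $\varpi^{1/3}$. In their two-player example even a planner only achieves $\varpi^{1/2}$.

These conclusions concern a two-parameter family of linear rules. Agents might instead take medians, round what they hear, put negative weight on some neighbors, or keep private records. If some such rule delivered both agreement and accuracy, transmission errors would be a weak explanation of disagreement.

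This paper determines what such rules can do. The network is fixed and strongly connected, signals and errors are normal, and errors are independent across links and small. A profile of stationary rules is *admissible* if it satisfies a piecewise Lipschitz condition and has a unique steady state, as FJ profiles do. It is *prior-free* if it does not depend on where the zero of the opinion scale is placed. Write $\Delta$ for the largest excess loss and $D$ for the largest mean squared difference between two opinions.

Result 1 shows that no admissible profile escapes the conflict between agreement and accuracy. For prior-free profiles,
$$\Delta\,(D+\varpi)\ge c\,\varpi ,$$
with a constant that does not depend on the rules. If such agents disagree only as much as they mishear, their excess loss stays bounded away from zero as the errors vanish. For other admissible profiles the inequality holds with $D+\varpi$ raised to the power $1-1/n$.

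Result 2 shows that both bounds are attained on every such network. FJ rules attain the first up to constants, so nonlinearity and memory cannot improve its order. The second is attained, up to logarithms, by agents who pass messages in the last digits of their opinions.

Result 3 turns to incentives. Call a profile *regret-free* if no agent would gain by moving her final decision toward her seed or toward the average of her reports. BC's Nash equilibria have this property, as do Bayesian steady states. Every admissible, prior-free, regret-free profile has excess loss of order $\varpi^{1/3}$. The table collects the orders of magnitude, omitting logarithms in the last column.

| | Admissible and prior-free | All admissible |
|---|---|---|
| Least $\Delta$ when $D$ is of order $\varpi$ | $1$ | $\varpi^{1/n}$ |
| Least $\Delta$ | $\varpi^{1/2}$ | $\varpi^{n/(2n-1)}$ |
| $\Delta$ when regret-free | $\varpi^{1/3}$ | between $\varpi^{(n+1)/(3n-1)}$ and $\varpi^{1/3}$ |

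The last entry is the only one whose exponent I do not determine. It suffices for Result 4: every admissible regret-free profile is Pareto dominated, by a factor in excess loss that diverges as $\varpi\to0$. Result 5 shows that under admissible prior-free rules, close agreement within two separate groups forces divergence between them.

### 1.1 Related Literature

The closest work is BC, whose question and error model I adopt. Their Results 3, 4 and 5 are the FJ counterparts of mine, the last for a pair of large stars. The linear rules come from DeGroot (1974) and Friedkin and Johnsen (1990), and Golub and Jackson (2010) study when DG aggregates information. A related cube root appears in the speed of Bayesian learning in Vives (1993).

Cerreia-Vioglio, Corrao and Lanzani (2024) study monotone, translation-invariant nonlinear rules. Olshevsky and Tsitsiklis (2010) bound the convergence time of smooth nonlinear averaging rules by linearizing them. Linearization cannot give the present bounds, since nonlinear rules turn out to have a different exponent. Amir, Arieli, Ashkenazi-Golan and Peretz (2021) construct a variant of DG that tolerates small misperceptions. It has a continuum of steady states and lies outside my class. Jackson, Malladi and McAdams (2026) show that uncertainty about noise can block Bayesian learning along long chains.

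The lower bound builds on an old idea: the private data consistent with a given equilibrium message form a product set. It underlies the theory of message spaces (Mount and Reiter 1974; Hurwicz 1977) and communication complexity (Yao 1979; Nisan and Segal 2006). Similar reasoning gives memory bounds for self-stabilizing algorithms (Dolev, Gouda and Schneider 1999). With random errors and feedback, however, the *distribution* on the product set need not be a product. The new step is to show that it is dominated by a bounded multiple of one, uniformly over rules. The argument is a relative of the rank method of Mehlhorn and Schmidt (1982). That quantized actions can outperform linear ones in a normal model goes back to Witsenhausen (1968).

The proof of Result 3 uses the familiar identity linking a gain in squared error to disagreement (Aaronson 2005; Kearns, Roth and Ryu 2025). Pawlowitsch, Schrott and Toneian (2026) prove approximate agreement for two Bayesians with a noisy channel. Imposing optimality on long-run outcomes alone follows Mossel, Mueller-Frank, Sly and Tamuz (2020).

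## 2 Basic Model

### 2.1 Seeds, reports and errors

There are $n\ge2$ agents. Agent $i$ listens to a set $N_i$ of other agents, and the resulting directed network is strongly connected. Her seed is $x_i=\theta+\delta_i$. When $j\in N_i$ holds opinion $y_j^t$, she receives the report
$$z_{ij}^t=y_j^t+\xi_{ij}.$$
The variables $\theta$, $\delta_i$ and $\xi_{ij}$ are drawn once. They are independent, centered and normal, with positive variances $\sigma_\theta^2$, $\sigma^2$ and $\lambda_{ij}\varpi$.

Fix a stochastic matrix $A$ with $A_{ij}>0$ exactly when $j\in N_i$, and let $\rho$ be its stationary distribution. The *average report* is $\hat z_i=\sum_jA_{ij}z_{ij}$, and its error is $\hat\xi_i=\sum_jA_{ij}\xi_{ij}$. BC's agents respond to $\hat z_i$ alone. Taking $\lambda_{ij}=1/\sum_kA_{ik}^2$ gives their model with independent normal errors of variance $\varpi$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the network, $A$, $\sigma_\theta$, $\sigma$ and the $\lambda_{ij}$, as does the threshold implicit in "$\varpi$ small". The rules may depend on all these parameters and on $\varpi$.

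### 2.2 Updating rules

Agent $i$ has a private state $s_i^t$ in an arbitrary set. A *stationary rule* specifies
$$s_i^t=F_i(s_i^{t-1},x_i,z_i^{t-1}),\qquad y_i^t=O_i(s_i^t),$$
where $z_i=(z_{ij})_{j\in N_i}$. For example, the FJ rule with $\gamma_i\in(0,1]$ and $m_i\in[0,1]$ is
$$y_i^t=(1-\gamma_i)y_i^{t-1}+\gamma_i\big(m_ix_i+(1-m_i)\hat z_i^{t-1}\big).$$

The *rest set* of a rule lists the situations in which the agent can stay put:
$$S_i=\{(x_i,z_i,O_i(s)):F_i(s,x_i,z_i)=s\}.$$
A *steady state* at $(x,\xi)$ is a vector $y$ such that $\big(x_i,(y_j+\xi_{ij})_{j\in N_i},y_i\big)\in S_i$ for all $i$.

### 2.3 Methodological assumptions

A profile of rules is **admissible** if it satisfies two conditions.

*Regularity.* For each $i$ there are a Borel set $T_i\subset\mathbb R^{1+|N_i|}$ and a bijection $\psi_i:T_i\to S_i$ that is Lipschitz on each piece of a countable Borel partition of $T_i$.

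*Uniqueness.* For almost every $(x,\xi)$ there is exactly one steady state. I call it the vector of long-run opinions.

Regularity holds whenever the rest set is the graph $y_i=f_i(x_i,z_i)$ of a piecewise Lipschitz function. Jumps are allowed, and there is no bound on the slopes or on the number of pieces. Uniqueness holds whenever a steady state exists and opinions converge to the same limit from all initial states. An FJ profile with some $m_i>0$ is admissible.

A profile is **prior-free** if each $S_i$ is unchanged when the same constant is added to the seed, the reports and the opinion. Examples include linear rules whose weights, of any sign, sum to one, as well as medians and trimmed means. Rounding to a fixed grid is not prior-free.

### 2.4 The objective function

Let $\bar x$ be the average seed, and define
$$\Delta_i=E(y_i-\bar x)^2,\qquad \Delta=\max_i\Delta_i,\qquad D=\max_{i,j}E(y_i-y_j)^2.$$
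Note that $D\le4\Delta$.

Agent $i$'s loss is $L_i=E(y_i-\theta)^2$. Under an admissible prior-free profile, $y_i-\bar x$ depends only on $\xi$ and on differences between seeds, so it is independent of $\bar x-\theta$. Hence $L_i=\sigma^2/n+\Delta_i$, and $\Delta_i$ is BC's excess loss.

For rules that may use the prior, the efficient estimate is $E[\theta\mid x]=\alpha\bar x$ for a constant $\alpha\in(0,1)$, and the excess loss is $E(y_i-\alpha\bar x)^2$. Calling $\alpha x_i$ the seed turns this into $\Delta_i$ and changes only the two variances that describe the seeds. All results below hold for arbitrary variances, so they cover this reading too.

## 3 Some properties of steady states

As in BC, Propositions are technical steps and Results are the substantive conclusions. Proofs are in the Appendix.

### 3.1 The distribution of the steady state

Write $\psi_i(w_i)=(x_i(w_i),z_i(w_i),y_i(w_i))$. Any $w=(w_1,\dots,w_n)\in\prod_iT_i$ describes a steady state for exactly one realization of seeds and errors, namely
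$$\Psi(w)=\Big(\big(x_i(w_i)\big)_i,\ \big(z_{ij}(w_i)-y_j(w_j)\big)_{i,\,j\in N_i}\Big).$$
Both $w$ and $\Psi(w)$ have $N=n+\sum_i|N_i|$ coordinates. Under uniqueness, almost every $(x,\xi)$ has exactly one preimage, so $w$ is a random vector. Let $\pi$ be the density of $(x,\xi)$.

**Proposition 1.** *Under an admissible profile, $w$ has density $\pi(\Psi(w))|J(w)|$ for a function $J$ with the following property. For each $i$, almost all the functions $w_i\mapsto J(w_i,w_{-i})$ lie in one vector space of dimension at most $2^N$.*

The Jacobian $J$ records the feedback in the network. It may be huge, tiny or very irregular. Only the bound on dimension will be used.

### 3.2 Opinions leave seeds nearly independent

Put $\eta=\sqrt\varpi$. Choose $K\ge1$, independent of $\varpi$, such that with probability at least $7/8$ all $|x_i|\le K$ and all $|\xi_{ij}|\le K\eta$. For each *cell* $k\in\eta\mathbb Z^n$, let $\Omega_k$ be the event that, for all $i$ and $j\in N_i$,
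$$k_i\le y_i<k_i+\eta,\qquad |x_i|\le K,\qquad |z_{ij}-k_j|\le(K+1)\eta. \tag{1}$$
These events are disjoint.

**Proposition 2.** *There is a constant $M$, independent of the rules and of $\varpi$, with the following property. For every admissible profile, agent $i$ and cell $k$, there is a measure $\nu_{ik}$ on $\mathbb R$, of total mass at most $M$, such that the conditional law of $x_i$ given $\Omega_k$ and $x_{-i}$ is almost surely at most $\nu_{ik}$.*

Consider an observer who knows all opinions to within the size of the errors. Proposition 2 implies that she cannot know the average seed precisely unless she can also confine each separate seed to a few short intervals. Accurate opinions must therefore reveal much more than the number they estimate.

## 4 Choosing the rule

### 4.1 What no admissible rule can do

**Result 1.** *Let $\varpi$ be small.*

*(i) Every admissible profile satisfies*
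$$\Delta\,(D+\varpi)^{1-1/n}\ge c\,\varpi\qquad\text{and}\qquad\Delta\ge c\,\varpi^{n/(2n-1)}.$$

*(ii) Every admissible prior-free profile satisfies*
$$\Delta\,(D+\varpi)\ge c\,\varpi\qquad\text{and}\qquad\Delta\ge c\,\varpi^{1/2}.$$

The proof is a count. By Proposition 2, a cell must locate each seed to within about $\sqrt\Delta$, so about $\Delta^{-n/2}$ cells are needed. Agent 1's opinion takes about $\varpi^{-1/2}$ distinguishable values. Given hers, each other opinion takes about $((D+\varpi)/\varpi)^{1/2}$ values. Comparing the two numbers gives (i).

Under prior-free rules the common level of opinions moves one for one with $\theta$, so it cannot record anything else. The $n-1$ differences between seeds must then be recorded in the $n-1$ differences between opinions, which gives (ii).

### 4.2 Rules that attain the bounds

**Result 2.** *Let $\varpi$ be small.*

*(i) For each $d\in[\varpi,\varpi^{n/(2n-1)}]$ there is an admissible profile with*
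$$D\le C\,d\log(1/\varpi),\qquad \Delta\le C\,\frac{\varpi}{d^{\,1-1/n}}\log(1/\varpi).$$
*Its rules use only the seed and the current reports. For every $(x,\xi)$ they reach the steady state from any initial opinions within $3n^2+1$ periods.*

*(ii) For each $d\in[\varpi,\varpi^{1/2}]$, the FJ profile with $m_i/(1-m_i)=\sqrt d/\rho_i$ has $D\le Cd$ and $\Delta\le C\varpi/d$.*

The upper end of each interval gives the least loss allowed by Result 1, up to the logarithm in (i). Further disagreement does not improve the exponent.

*The two-player case.* To see how (i) improves on FJ, write each seed with two digits in a large base $q$, and each opinion with three. Agent 1 adds the low digits of the seeds, and agent 2 adds the high digits. Each displays her result in the corresponding position of her opinion and copies the other position from her neighbor. Each uses her third digit to send the input that the other needs.

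All three digits can be heard if $q^{-3}$ somewhat exceeds $\sqrt\varpi$. Opinions are then accurate to about $q^{-2}$, so the excess loss is about $\varpi^{2/3}$. The general construction shares the addition among all $n$ agents. It also orders the digits so that the steady state remains unique when a large error causes a misreading.

### 4.3 How much do self-interested agents disagree?

An admissible profile is **regret-free** if $\Delta<\infty$ and no agent lowers her excess loss by replacing her final decision $y_i$ with $(1-\epsilon)y_i+\epsilon v$, where $\epsilon\in[0,1]$ and $v$ is $x_i$ or $\hat z_i$. Equivalently, for all $i$,
$$E[(y_i-\bar x)(x_i-y_i)]\ge0,\qquad E[(y_i-\bar x)(\hat z_i-y_i)]\ge0. \tag{2}$$

Both conditions hold with equality if each long-run opinion is the posterior mean of $\theta$ given the agent's seed and long-run reports, with seeds scaled as in Section 2.4. They also hold in BC's game, where each agent chooses her FJ weight $m_i$ to minimize $L_i$.

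**Proposition 3.** *BC's game has a Nash equilibrium with all $m_i>0$. Every such equilibrium is admissible, prior-free and regret-free.*

**Proposition 4.** *Every admissible regret-free profile satisfies $\Delta\le C\sqrt D$ and $D\le C\sqrt{\varpi\Delta}$.*

The first inequality holds because agents who agree, and who each give due weight to their own seed, must be close to efficient. The second holds because agents tolerate a gap with their neighbors only to the extent that their own hearing errors have entered their opinions. Result 1 supplies the inequality in the opposite direction.

**Result 3.** *Let $\varpi$ be small, and consider an admissible regret-free profile.*

*(i) If it is prior-free, then*
$$c\,\varpi^{1/3}\le\Delta\le C\varpi^{1/3},\qquad c\,\varpi^{2/3}\le D\le C\varpi^{2/3}.$$

*(ii) In general, $c\,\varpi^{(n+1)/(3n-1)}\le\Delta\le C\varpi^{1/3}$ and $D\le C\varpi^{2/3}$. If $n\ge4$, then also $D\ge c\,\varpi^{2n/(3n-3)}$.*

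With four or more agents, disagreement in any admissible regret-free profile is thus of larger order than the errors that cause it.

### 4.4 Private and social choices compared

**Result 4.** *Let $\varpi$ be small, and consider an admissible regret-free profile. Every agent's excess loss can be divided simultaneously by at least:*

*(i) $c\,\varpi^{-1/6}$, using FJ rules, if the profile is prior-free;*

*(ii) $c\,\varpi^{-(n-3)/(6n-2)}$, using FJ rules, if $n\ge4$;*

*(iii) $c\,\varpi^{-(n-1)^2/((2n-1)(3n-1))}/\log(1/\varpi)$, using the rules of Result 2(i), in all cases.*

In particular, when $n\ge4$ and errors are small, agents in any admissible Bayesian steady state would all gain by committing to suitable FJ rules.

## 5 Implications for polarization

Take two copies of the network with no links between them. They face the same $\theta$, have independent $\delta$ and $\xi$, and use the same rules. Let $\bar y$ and $\bar y'$ be their average opinions, and define
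$$\Pi=E(\bar y-\bar y')^2-2\sigma^2/n.$$
This is the divergence between the groups beyond what would remain if each aggregated its own seeds perfectly.

**Result 5.** *There is $c>0$ such that, for $\varpi$ small, every admissible prior-free profile with $\Delta<\infty$ and $D\le c\sqrt\varpi$ satisfies*
$$\Pi\ge \frac{c\,\varpi}{D+\varpi}.$$

The inverse relation that BC compute for two large stars under FJ rules is therefore a lower bound on every strongly connected network, for all rules in this class.

## 6 Discussion

### 6.1 Rules that remember the start

Admissibility cannot simply be dropped. BC describe a two-player scheme in which agent 1 averages her seed with the first report she hears and then stops listening, while agent 2 starts from her own seed and copies agent 1. Both $\Delta$ and $D$ are then of order $\varpi$. The outcome depends permanently on the first exchange, and a disturbance to agent 1's opinion is never corrected. Result 1 measures the cost of requiring, among regular rules, that opinions settle at a point independent of how the conversation began.

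### 6.2 Other distributions

The proof of Result 1 does not need normality. It applies whenever $\theta$, the $\delta_i$ and the $\xi_{ij}/\sqrt\varpi$ are independent with fixed densities that are bounded, continuous and positive. In that case $\Delta$ measures distance to the average seed. The errors must have a joint density, so BC's case of perfectly correlated errors is not covered.

## 7 Concluding remarks

Among admissible prior-free rules, BC's restriction to FJ affects neither the order of the best feasible loss nor the order of the loss in regret-free profiles. A common scale of measurement permits a better exponent, but the gain in the exponent is only $1/(4n-2)$.

Three questions remain. First, I do not know whether a regret-free profile that uses the prior can beat $\varpi^{1/3}$. Second, condition (2) takes reports as given. A Nash equilibrium in nonlinear rules need not satisfy it, because an agent may shade her opinion to influence what she hears. Result 1 applies to such equilibria when they are admissible, but Result 3 may not. Third, my constants depend on the network, so the results do not describe networks that grow while $\varpi$ stays fixed.

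## Appendix

Two standard facts are used.

*Area formula* (Evans and Gariepy 1992, Section 3.3). If $\Phi:\mathbb R^N\to\mathbb R^N$ is Lipschitz with Jacobian determinant $J$, and $g\ge0$ is measurable, then
$$\int g(w)|J(w)|\,dw=\int\sum_{w\in\Phi^{-1}(\omega)}g(w)\,d\omega.$$

*Auerbach's lemma* (Lindenstrauss and Tzafriri 1977, Section 1.c). Every finite-dimensional normed space has a basis of unit vectors in which each coefficient of any vector $v$ is at most $\|v\|$ in absolute value.

**Proof of Proposition 1.** On each piece of $T_i$, extend $\psi_i$ to a Lipschitz map on $\mathbb R^{1+|N_i|}$. The extension is differentiable almost everywhere. On each product of pieces, $\Psi$ agrees with the Lipschitz map built from these extensions. Let $J$ be the Jacobian determinant of that map there.

For a Borel set $Z\subset\prod_iT_i$, apply the area formula on each product of pieces and add:
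$$\int_Z\pi(\Psi(w))|J(w)|\,dw=\int\pi(\omega)\,\#\big(Z\cap\Psi^{-1}(\omega)\big)\,d\omega.$$
The points of $\Psi^{-1}(\omega)$ correspond one to one to the steady states at $\omega$. By uniqueness, the right side is $\Pr(w\in Z)$.

Each coordinate of $\Psi$ is a sum of functions of a single $w_j$. So the columns of the Jacobian matrix that belong to $w_i$ depend only on $w_i$, and the other columns do not depend on $w_i$. Laplace expansion along the former columns writes $J(\cdot,w_{-i})$ as a linear combination of their maximal minors. There are at most $2^N$ such minors. ∎

**Proof of Proposition 2.** If $\Pr(\Omega_k)=0$, take $\nu_{ik}=0$. Otherwise, note that the conditions in (1) for agent $i$ involve only $w_i$. Hence $\Omega_k=\{w\in\prod_iZ_i\}$ for Borel sets $Z_i\subset T_i$.

For every $w\in\prod_iZ_i$, the point $\Psi(w)$ lies in the box where all $|x_i|\le K$ and all $|\xi_{ij}|\le(K+2)\eta$. The ratio $\kappa$ of the largest to the smallest value of $\pi$ on this box is finite and does not depend on $\varpi$. Since $\pi$ is bounded away from zero on the box, $J$ is integrable on $\prod_iZ_i$.

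Restrict the functions in the space of Proposition 1 to $Z_i$, and keep those that are integrable. They form a subspace of $L^1(Z_i)$ of dimension at most $2^N$. Let $(g_r)$ be an Auerbach basis of this subspace. By Fubini's theorem, $J(\cdot,w_{-i})$ belongs to it for almost every $w_{-i}\in\prod_{j\ne i}Z_j$. Thus, almost everywhere,
$$|J(w_i,w_{-i})|\le\Big(\sum_r|g_r(w_i)|\Big)\int_{Z_i}|J(w_i',w_{-i})|\,dw_i'.$$

By Proposition 1, the conditional density of $w_i$ given $\Omega_k$ and $w_{-i}$ is therefore at most $\kappa\sum_r|g_r|$. This function does not depend on $w_{-i}$, and its integral is at most $M=\kappa2^N$. Let $\nu_{ik}$ be the image of the corresponding measure under $w_i\mapsto x_i(w_i)$. Since $x_{-i}$ is a function of $w_{-i}$, the bound also holds conditional on $\Omega_k$ and $x_{-i}$. ∎

**Proof of Result 1.** Assume $\Delta<\infty$ and $\varpi\le1$. Put
$$e=E(y_1-\bar x),\qquad a=\sqrt{8\operatorname{Var}(y_1-\bar x)}+\eta,\qquad b=\sqrt{8nD}+\eta.$$
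I first show that
$$a^nb^{n-1}\ge c\,\eta^n,\qquad\text{and}\qquad ab\ge c\,\eta\ \text{ if the profile is prior-free.} \tag{3}$$
Both are immediate if $a>1$, because $b\ge\eta$. So assume $a\le1$.

*Step 1: counting cells.* Let $G$ be the event that all $|x_i|\le K$, all $|\xi_{ij}|\le K\eta$, $|y_1-\bar x-e|\le a-\eta$, and all $|y_j-y_1|\le b-\eta$. By Chebyshev's inequality, $\Pr(G)\ge5/8$.

Suppose $G$ occurs, and let $k$ be obtained by rounding $y$ down to $\eta\mathbb Z^n$. Then $\Omega_k$ occurs, $|\bar x+e-k_1|\le a$, and $k$ belongs to
$$\mathcal K=\{k:\ |k_1-e|\le K+1,\ |k_j-k_1|\le b\text{ for all }j\}.$$
This set has at most $C\eta^{-1}(b/\eta)^{n-1}$ elements.

*Step 2: locating seeds.* Divide $\mathbb R$ into the intervals $[ra,(r+1)a)$, $r\in\mathbb Z$. Set $\tau=1/(8n(2n+1))$. Let $H_{ik}$ be the union of those intervals whose $\nu_{ik}$-mass is at least $\tau$. There are at most $M/\tau$ of them.

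Given $x_{-i}$, the condition $|\bar x+e-k_1|\le a$ confines $x_i$ to an interval of length $2na$, which meets at most $2n+1$ intervals of the division. Proposition 2 gives
$$\Pr\big(\Omega_k,\ |\bar x+e-k_1|\le a,\ x_i\notin H_{ik}\big)\le(2n+1)\tau\Pr(\Omega_k).$$
The $\Omega_k$ are disjoint, so the sum over $i$ and $k$ is at most $1/8$. Writing $H_k=\prod_iH_{ik}$ and using Step 1,
$$\frac12\le\sum_{k\in\mathcal K}\Pr\big(k_1\le y_1<k_1+\eta,\ x\in H_k\big). \tag{4}$$
Each $H_k$ is a union of at most $(M/\tau)^n$ cubes of side $a$.

*Step 3: general rules.* The density of $x$ is bounded, so each term in (4) is at most $Ca^n$. Hence $1\le C\eta^{-1}(b/\eta)^{n-1}a^n$, which is the first part of (3).

*Step 4: prior-free rules.* Adding a constant to all seeds adds it to every steady state. So $y_1=\theta+y_1(\delta,\xi)$ almost surely, where $y(\delta,\xi)$ is the steady state at $(\delta,\xi)$. Conditional on $(\delta,\xi)$, the event $k_1\le y_1<k_1+\eta$ therefore has probability at most $C\eta$.

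If $x$ lies in a given cube of side $a$, then each $\delta_j-\delta_1$, $j\ge2$, lies in a given interval of length $2a$. That event depends only on $\delta$ and has probability at most $Ca^{n-1}$. Each term in (4) is thus at most $C\eta a^{n-1}$. Hence $1\le C(ab/\eta)^{n-1}$, which completes the proof of (3).

*Step 5: conclusion.* We have $a^2\le16\Delta+2\varpi$ and $b^2\le16nD+2\varpi$. If $\Delta\le\varpi$, then $D\le4\varpi$, and (3) gives $\eta^{n-1}\ge c$, which fails for $\varpi$ small. So $\Delta>\varpi$ and $a^2\le18\Delta$. Now (3) gives the first inequality in each of (i) and (ii). The second follows from $D+\varpi\le5\Delta$. ∎

**Proof of Result 2(i).**

*Step 1: parameters.* Put $q^*=(d/\varpi)^{1/(2n-2)}$ and $p^*=d^{-1/(2n)}/q^*$. The bounds on $d$ say exactly that $q^*\ge1$ and $p^*\ge1$. Let $q$ and $p$ be their integer parts. Then
$$p^nq^{2n-1}\le\frac1\eta,\qquad (pq)^{-2n}\le Cd,\qquad (pq^n)^{-2}\le \frac{C\varpi}{d^{\,1-1/n}}. \tag{5}$$
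For a constant $\beta$ chosen below, set
$$B=\beta\sqrt{\log(1/\varpi)},\qquad R=n^np^nq^{2n-1},\qquad h=\frac{2B}{R},\qquad \ell=\frac{2B}{pq^n}.$$
Let $X_i=\lfloor(x_i+B)/\ell\rfloor$ if $|x_i|<B$, and $X_i=0$ otherwise. Write $X_i=\sum_{r=1}^{n+1}X_i^rq^{r-1}$, where $0\le X_i^r<q$ for $r\le n$ and $0\le X_i^{n+1}<p$.

*Step 2: the format of opinions.* Agent $i$ announces $y_i=-B+hY_i$, where $Y_i$ is an integer written in mixed radix. There are $3n$ types of digit, ordered as follows:
$$P^1,\dots,P^n,\quad U^1,\dots,U^{n-1},\quad V^1,\dots,V^{n+1}.$$
The integer $Y_i$ has one digit of each type except $P^i$, in this order from least to most significant. The radix is $nq$ for each $P^r$, $p$ for each $U^r$, $q$ for $V^1,\dots,V^n$, and $np$ for $V^{n+1}$. A digit of radix one is always zero. The product of the radices is $R$, so $0\le Y_i<R$ and $|y_i|\le B$.

To read $j$'s opinion, agent $i$ computes $\lfloor(z_{ij}+B)/h+1/2\rfloor$ modulo $R$ and expands it in $j$'s format. Hats denote the digits she obtains.

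*Step 3: the rule.* By strong connectivity, we can fix two spanning trees for each agent $r$. In the first, each $j\ne r$ has a designated listener $\mathrm{to}_r(j)$, and following listeners leads to $r$. In the second, each $i\ne r$ has a designated source $\mathrm{from}_r(i)\in N_i$, and following sources leads to $r$.

For $r=1,\dots,n$, agent $i$ computes
$$\Sigma_i^r=X_i^r+\sum_{j:\ \mathrm{to}_r(j)=i}\hat P_j^r+\mathbf 1\{i=r-1\}\big\lfloor\Sigma_i^{r-1}/q\big\rfloor,$$
where the last term is absent for $r=1$. She then sets her digits as follows.

- For $r\ne i$, $P_i^r=\Sigma_i^r \bmod nq$.
- For $r\le n-1$, $U_i^r=X_i^{n+1}$ if $i=r$. Otherwise she copies the digit $\hat U^r$ of $\mathrm{from}_r(i)$.
- For $r\le n$, $V_i^r=\Sigma_i^r\bmod q$ if $i=r$. Otherwise she copies the digit $\hat V^r$ of $\mathrm{from}_r(i)$.
- Agent $n$ sets $V_n^{n+1}=\big(X_n^{n+1}+\sum_{r<n}U_n^r+\lfloor\Sigma_n^n/q\rfloor\big)\bmod np$, using the $U_n^r$ just computed. Every other agent $i$ copies the digit $\hat V^{n+1}$ of $\mathrm{from}_n(i)$.

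The new opinion is a step function of $(x_i,z_i)$, so regularity holds.

*Step 4: uniqueness.* Fix any $(x,\xi)$. In any steady state, and after one period from any start, all opinions have the format of Step 2. Agent $i$ then reads $Y_j+\lfloor\xi_{ij}/h+1/2\rfloor$ modulo $R$. When a fixed integer is added modulo $R$, each digit of the result depends only on the original digits in that position and below.

Consequently, each new digit depends only on $(x,\xi)$, on digits of earlier types, and on digits of the same type held by predecessors in the tree used for that type. This system is triangular, so it has exactly one solution. Once all earlier types have reached their values in that solution, a given type reaches its values within $n$ periods. This proves uniqueness, and convergence within $3n^2+1$ periods.

*Step 5: accuracy.* Suppose all $|x_i|<B$ and all $|\xi_{ij}|<h/2$. Then all digits are read correctly.

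Define the carries $\chi_0=0$ and $\chi_r=\lfloor\Sigma_r^r/q\rfloor$. If $\chi_{r-1}\le n-1$, every partial sum in tree $r$ is at most $n(q-1)+n-1<nq$, so reduction modulo $nq$ has no effect. It follows that $\Sigma_r^r=\sum_iX_i^r+\chi_{r-1}$ and $\chi_r\le n-1$. By induction this holds for all $r\le n$. Likewise the sum defining $V_n^{n+1}$ is below $np$.

Every agent's $V$ digits are thus those of $\sum_jX_j$. One unit of $V^1$ is worth $h(nq)^{n-1}p^{n-1}=\ell/n$, so
$$0\le y_i-\Big(-B+\frac{\ell}{n}\sum_jX_j\Big)<\frac{\ell}{n}.$$
The term in parentheses lies in $(\bar x-\ell,\bar x]$. Moreover, opinions differ only in their $P$ digits. Hence
$$|y_i-\bar x|\le\frac{2B}{pq^n},\qquad |y_i-y_j|\le h(nq)^{n-1}=\frac{2B}{n(pq)^n}. \tag{6}$$

By (5), $h/2\ge B\eta/n^n$. For $\beta$ large enough, normal tail bounds show that the supposition of this step fails with probability at most $C\varpi^2$. Since $|y_i|\le B$ always, the Cauchy–Schwarz inequality bounds the contribution of that event to $\Delta$ and $D$ by $CB^2\varpi$. As $\varpi\le d\le1$, (5) and (6) give the claim. ∎

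**Proof of Result 2(ii).** Put $\mu=\sqrt d$. The steady state solves
$$y_i-\sum_jA_{ij}y_j=\frac{\mu}{\rho_i}(x_i-y_i)+\hat\xi_i. \tag{7}$$
Multiplying by $\rho_i$ and adding gives $\bar y-\bar x=\rho\cdot\hat\xi/(n\mu)$.

Let $v=y-\bar y\mathbf 1$. The kernel of $I-A$ consists of the constant vectors, so $|v|\le C|(I-A)v|$ in the Euclidean norm. Substituting $x-y=(x-\bar x\mathbf 1)+(\bar x-\bar y)\mathbf 1-v$ in (7) yields
$$|v|\le C\big(\mu|x-\bar x\mathbf 1|+|\hat\xi|+\mu|v|\big).$$
For $\varpi$ small, $C\mu\le1/2$. Hence $E|v|^2\le C(d+\varpi)\le Cd$. It follows that $D\le Cd$ and $\Delta\le C(d+\varpi/d)\le C\varpi/d$, since $d^2\le\varpi$. ∎

**Proof of Proposition 3.** The computation of best responses follows BC's Propositions 4 and 6. Let $m_j>0$ for all $j\ne i$, and solve the other agents' steady-state equations with $y_i$ taken as given. This gives
$$\hat z_i=r_i\zeta_i+(1-r_i)y_i,\qquad r_i\in(0,1].$$
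Here $\zeta_i$ is a weighted average of the other seeds, plus $\hat\xi_i/r_i$, plus a linear combination of the other $\hat\xi_j$. The number $r_i$ and the coefficients of $\zeta_i$ are continuous functions of $m_{-i}$ alone. Therefore
$$y_i=p_ix_i+(1-p_i)\zeta_i,\qquad p_i=\frac{m_i}{m_i+(1-m_i)r_i}.$$

The loss is $p_i^2\sigma^2+(1-p_i)^2W_i$, where $W_i=E(\zeta_i-\theta)^2\ge\operatorname{Var}(\hat\xi_i)/r_i^2$. The unique best response satisfies
$$\frac{m_i}{1-m_i}=\frac{r_iW_i}{\sigma^2}\ge\frac{\operatorname{Var}(\hat\xi_i)}{\sigma^2}.$$
Best responses thus map $[\underline m,1]^n$ continuously into itself for some $\underline m>0$, and Brouwer's theorem gives an equilibrium.

Any equilibrium with all $m_i>0$ is admissible and prior-free, and has all $m_i<1$. The first-order condition is $E[(y_i-\theta)(x_i-\zeta_i)]=0$. Both $x_i-y_i$ and $\hat z_i-y_i$ are multiples of $x_i-\zeta_i$, which is independent of $\bar x-\theta$. So (2) holds with equality. ∎

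**Proof of Proposition 4.** Write $u_i=y_i-\bar x$. The first condition in (2) says that $\Delta_i\le E[u_i(x_i-\bar x)]$. Since $\sum_i(x_i-\bar x)=0$,
$$\Delta\le\sum_i\Delta_i\le\sum_iE[(u_i-u_1)(x_i-\bar x)]\le n\sigma\sqrt D.$$

Next, $2E[u_i(u_j-u_i)]=\Delta_j-\Delta_i-E(u_i-u_j)^2$. The second condition in (2) therefore reads
$$\sum_jA_{ij}E(u_i-u_j)^2\le\sum_jA_{ij}\Delta_j-\Delta_i+2E[u_i\hat\xi_i].$$
Multiply by $\rho_i$ and add. The terms in $\Delta_i$ and $\Delta_j$ cancel because $\rho A=\rho$, and the remaining term is at most $C\sqrt{\varpi\Delta}$. So $E(u_i-u_j)^2\le C\sqrt{\varpi\Delta}$ on every link. The triangle inequality along paths gives the bound on $D$. ∎

**Proof of Result 3.** By Proposition 4, $\Delta^2\le CD\le C\sqrt{\varpi\Delta}$. Hence $\Delta\le C\varpi^{1/3}$ and $D\le C\varpi^{2/3}$.

For a prior-free profile, Result 1(ii) gives $c\varpi\le C\Delta\varpi^{2/3}$. So $\Delta\ge c\varpi^{1/3}$, and $D\ge c\Delta^2\ge c\varpi^{2/3}$.

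In general $\Delta>\varpi$ by Result 1, so $D+\varpi\le C\sqrt{\varpi\Delta}$. Result 1(i) then gives
$$c\varpi\le\Delta(\varpi\Delta)^{(n-1)/(2n)},$$
that is, $\Delta\ge c\varpi^{(n+1)/(3n-1)}$. Finally, Result 1(i) and $\Delta\le C\varpi^{1/3}$ give $D+\varpi\ge c\varpi^{2n/(3n-3)}$. For $n\ge4$ this exponent is below one, so the term $\varpi$ can be dropped. ∎

**Proof of Result 4.** By Proposition 4 and Result 1, $D/\Delta\le C\sqrt{\varpi/\Delta}$ tends to zero with $\varpi$, uniformly over the profiles considered. Since $\sqrt{\Delta_i}\ge\sqrt\Delta-\sqrt D$, every agent has $\Delta_i\ge\Delta/2$ for $\varpi$ small. Now divide the lower bounds of Result 3 by the losses in Result 2. These are at most $C\varpi^{1/2}$ for FJ with $d=\varpi^{1/2}$, and at most $C\varpi^{n/(2n-1)}\log(1/\varpi)$ for the code with $d=\varpi^{n/(2n-1)}$. ∎

**Proof of Result 5.** The variables $\bar y-\theta$ and $\bar y'-\theta$ are independent and identically distributed, and $\bar y-\bar x$ is independent of $\bar x-\theta$. Hence $\Pi=2\operatorname{Var}(\bar y-\bar x)$. Since $E(y_1-\bar y)^2\le D$, we have $\operatorname{Var}(y_1-\bar x)\le\Pi+2D$. The second part of (3) gives
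$$(\Pi+D+\varpi)(D+\varpi)\ge c_1\varpi$$
for a constant $c_1>0$. If $c$ and $\varpi$ are small enough, then $(D+\varpi)^2\le c_1\varpi/2$. So $\Pi(D+\varpi)\ge c_1\varpi/2$. ∎
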